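\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\PoS}{PoS}
\DeclareMathOperator{\SPoS}{SPoS}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Optimal Fixed Allocation Rates\\ for Symmetric Progressive Filling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a progressive filling game, $n$ players choose routes, and a water-filling algorithm raises their bandwidths at prescribed allocation rates. When all players have the same strategy set, uniform rates (max-min fairness) are known to have a price of stability of $2-\frac1n$ with respect to throughput, while rates tailored to the instance can stabilize an optimum. We ask which rates are best if they have to be fixed, deterministically, before the instance is known.

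For every profile of rates, we give an exact formula for the price of stability in symmetric games. It is the same for pure Nash and for strong equilibria. Its minimum is $1/(1-(1-\frac1n)^n)<\frac{\e}{\e-1}\approx1.582$. Up to renaming the players, the only optimal protocol is weighted max-min fairness with the geometric weights $(1-\frac1n)^{i-1}$. Among constant rates, these weights remain asymptotically optimal when the games are restricted to acyclic single-commodity networks. In contrast, no fixed rates have a strong price of anarchy below $2-\frac{2}{n+1}$.
\end{abstract}

\section{Introduction}

Weighted max-min fairness is a standard rule for dividing the capacity of a network among its users~\cite{BG92}. The bandwidth of each user grows at a speed proportional to his weight until some link on his route is full. Weights are usually meant to express that some users deserve more than others. If users select their own routes, however, the weights also determine which routings are stable, and hence how much traffic the network carries.

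Harks, Hoefer, Schewior and Skopalik~\cite{HHSS} capture this interaction by \emph{progressive filling games} (PFGs), in which the speeds, called \emph{allocation rates}, may also vary with time. They show that every PFG has a pure Nash equilibrium (PNE) and even a strong equilibrium (SE). For symmetric games, such as networks in which all players have the same source and sink, they prove three results on the price of stability (PoS), the ratio between the optimal throughput and that of the best equilibrium. For uniform rates the PoS is $2-\frac1n$. For very unequal weights it approaches $n$. For weights read off from an optimal solution of the instance it is $1$.

The last option requires the designer to know the network and to solve an NP-hard problem on it. A protocol, on the other hand, is typically fixed once and then run on networks its designer has never seen. This leads to the question studied here: \emph{which allocation rates are best if they may depend on nothing but the number of players?}

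Uniform rates are the obvious candidate, as the players of a symmetric game are interchangeable. Indeed, it is remarked in~\cite[Section~1.1]{HHSS} that fixed rates cannot improve on $2-\frac1n$. The lower bound behind this remark is proved for uniform rates only, and it is sensitive to them. For two players it consists of two parallel links of capacities $2$ and $1-\varepsilon$. With equal weights both players stay on the large link. With weights $2$ and $1$, the lighter player gets only $\frac23$ there, so he leaves, and the outcome is optimal. Some inequality thus pushes players onto unused routes, while too much of it lets a heavy player ruin the routes of all others for a tiny gain. We determine where these effects balance.

\subsection{Our Results}

All results concern symmetric games with $n\ge2$ players and deterministic rates.

\paragraph{Price of Stability.}
For a vector $x\in\mathbb{R}^n_+\setminus\{0\}$ with sorted entries $x_{[1]}\ge\dots\ge x_{[n]}$, let
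\[
\Gamma(x)=\max_{1\le k\le n}\ \frac{x_{[1]}+\dots+x_{[k]}+(n-1)\,x_{[k]}}{x_1+\dots+x_n}\enspace.
\]
Let $V(t)$ be the vector of bandwidths that the players hold at time $t$ if none of them has been stopped. We prove that the PoS of these rates is exactly $\sup_t\Gamma(V(t))$, both for PNE and for SE (Theorem~\ref{thm:formula}). This covers all rates admitted in~\cite{HHSS}, including rates that vanish on intervals. The values $2-\frac1n$ and $n$ above are $\Gamma(1,\dots,1)$ and $\Gamma(1,0,\dots,0)$. The games in our lower bound have general, non-network strategy sets.

\paragraph{Protocol Design.}
The smallest PoS of any fixed rates is
\[
\rho_n=\frac{1}{1-\left(1-\frac1n\right)^n}<\frac{\e}{\e-1}\enspace,
\]
and the geometric weights $w_i=(1-\frac1n)^{i-1}$ are essentially the only rates that attain it (Theorem~\ref{thm:geometric}). We have $\rho_2=\frac43$, $\rho_3=\frac{27}{19}$, and $\rho_n<2-\frac1n$ for all $n\ge2$. So the remark in~\cite{HHSS} does not hold for fixed rates in general. Any two geometric weights differ by a factor less than $\e$. For large $n$, we also find the best PoS when only a smaller factor is tolerated (Theorem~\ref{thm:kappa}).

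\paragraph{Networks.}
The guarantee $\rho_n$ holds in particular in single-commodity networks. One might hope for more there, because players can combine pieces of intersecting paths and thereby reach additional equilibria. We show that for all constant rates the PoS in acyclic single-commodity networks is at least $\frac{\e}{\e-1}-O(n^{-1/4})$ (Theorem~\ref{thm:network}).

\paragraph{Worst Equilibria.}
For all fixed rates, the strong price of anarchy is at least $2-\frac2{n+1}$, already in single-commodity networks. For geometric weights it is less than $2\e$ (Theorem~\ref{thm:spoa}).

\subsection{Related Work}

Routing games with max-min fair allocations were introduced by Yang et al.~\cite{Yang}. Harks et al.~\cite{HHSS} generalized them to PFGs and obtained SE from a lexicographic potential, a technique known from bottleneck congestion games~\cite{HKM}. Their bound of $2-\frac1n$ builds on the approximation of $k$-splittable flows by uniform ones due to Baier et al.~\cite{BKS}. To our knowledge, it is the best previous guarantee for instance-independent rates, and no lower bound covering all such rates was proved. Optimizing equilibria over protocols that have limited knowledge of the instance is an established theme in cost sharing, see Chen et al.~\cite{CRV} and von Falkenhausen and Harks~\cite{FH}.

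The number $\rho_n$ and the geometric sequence are known from \emph{speed-robust scheduling}. There, a divisible workload is cut into $n$ bags before the speeds of $n$ machines are revealed. Eberle et al.~\cite[Theorems~2.1 and~2.3]{Eberle} show that geometric bag sizes lose a factor of $\rho_n$ in the makespan, and that instances with one fast and $n-1$ slow machines rule out anything better for deterministic algorithms. Mina\v{r}\'{\i}k and Sgall~\cite{MS} give a greedy analysis. Our packing step (Lemma~\ref{lem:packing}) and the minimization of $\Gamma$ are these arguments in different notation, and we include them for completeness.

What we add is that this packing problem governs the equilibria of PFGs exactly. The main work lies in the lower bounds, which do not follow from the scheduling results. Progressive filling continues after the first resource is saturated, so a vector that cannot be packed need not cause any loss. For instance, $n$ identical parallel links are a worst case for packing very unequal weights, yet every PNE on them is optimal. We have to construct games in which \emph{every} equilibrium wastes the remaining capacity.

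\section{Progressive Filling Games}

Let $N=\{1,\dots,n\}$ with $n\ge2$. A \emph{rate profile} $V=(V_1,\dots,V_n)$ consists of the integrals $V_i(t)=\int_0^tv_i$ of the allocation rates. As in~\cite{HHSS}, each $V_i$ is continuous, non-decreasing and unbounded, with $V_i(0)=0$. \emph{Constant rates} have the form $V(t)=tw$ for a vector $w$ of positive \emph{weights}, and they yield weighted max-min fairness.

A \emph{symmetric PFG} with rates $V$ has finitely many resources $r$ with capacities $c_r>0$ and one family of strategies, common to all players. A strategy is a non-empty set of resources. In a \emph{single-commodity network}, the strategies are the source-sink paths of a directed multigraph. In a state $S=(S_1,\dots,S_n)$, player $i$ \emph{holds} $h_i(t)=V_i(\min\{t,t_i\})$ at time $t$. Here, the \emph{finishing time} $t_i$ is the first time at which a resource of $S_i$ is saturated. The \emph{slack} of a resource is its capacity minus the holdings of its users, and the resource is \emph{saturated} if its slack is $0$. The payoff of $i$ is his bandwidth $b_i=V_i(t_i)$, and the throughput is $\SW(S)=\sum_ib_i$. A state is a PNE if no player can strictly gain by deviating. It is an SE if no coalition has a deviation from which all its members strictly gain.

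A vector $a\in\mathbb{R}^n_+$ is \emph{feasible} in $S$ if $\sum_{i:r\in S_i}a_i\le c_r$ for all $r$. We write $|a|=\sum_ia_i$, and $\OPT$ is the maximum of $|a|$ over all states and all vectors feasible in them. By $\PoS(V)$ we denote the supremum, over all symmetric PFGs with rates $V$, of $\OPT$ divided by the throughput of the best PNE. Using the best SE instead gives $\SPoS(V)$, and using the worst SE gives the strong price of anarchy. In all our lower bounds, the solution we compare with is itself produced by progressive filling. Hence the results remain true if $\OPT$ is replaced by $\max_S\SW(S)$.

We use the following result of Harks et al.

\begin{proposition}[{\cite[Theorem~2 and Lemma~3]{HHSS}}]
\label{prop:potential}
In every PFG, an improving move of a coalition lexicographically increases the vector of finishing times sorted in non-decreasing order. In particular, the smallest finishing time never decreases, and every maximal sequence of such moves ends in an SE.
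\end{proposition}

We say that resource $r$ \emph{blocks} player $i$ in state $S$ if
\[
b_i+\sum_{j\ne i:\ r\in S_j}h_j(t_i)\ \ge\ c_r\enspace.
\]
A resource that blocks $i$ has slack at most $b_i$ at time $t_i$ and at all later times.

\begin{lemma}
\label{lem:block}
Suppose no resource of strategy $P$ blocks $i$ in $S$, and let $S'=(P,S_{-i})$. Then the runs of progressive filling on $S$ and $S'$ agree before time $t_i(S)$, and $t_i(S')>t_i(S)$. In particular, in a PNE for constant rates, every strategy contains a resource that blocks $i$.
\end{lemma}

\begin{proof}
Suppose the holdings in the two runs agree up to a time $t<t_i(S)$. At that time, the resources of $P$ are unsaturated in both runs by assumption. The resources of $S_i\setminus P$ are unsaturated in $S$ and carry no more in $S'$. All other resources have the same users in both states. Thus the same players stop in both runs, and the first claim follows by induction over the saturation events. By continuity, the holdings also agree at time $t_i(S)$, when no resource of $P$ is saturated in $S'$. So $t_i(S')>t_i(S)$, which for constant rates means that $i$ gains.
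\end{proof}

\section{Price of Stability of Fixed Rates}

For $x\in\mathbb{R}^n_+$, let $X_k=x_{[1]}+\dots+x_{[k]}$ and $X_0=0$. Define
\[
M_k(x)=X_k+(n-1)\,x_{[k]}=X_{k-1}+n\,x_{[k]}
\qquad\text{and}\qquad
M(x)=\max_kM_k(x)\enspace,
\]
so that $\Gamma(x)=M(x)/|x|$. The function $M$ is continuous, monotone and positively homogeneous.

\begin{theorem}
\label{thm:formula}
For every rate profile $V$, the prices of stability in symmetric PFGs are
\[
\PoS(V)=\SPoS(V)=\sup_{t:\,V(t)\ne0}\Gamma(V(t))\enspace.
\]
\end{theorem}

\begin{proof}
Let $\gamma$ denote the supremum. As every SE is a PNE, it suffices to prove $\SPoS(V)\le\gamma$ and $\PoS(V)\ge\gamma$.

\medskip\noindent\textit{Upper bound.}
We treat the strategies of an optimal solution as bins, following~\cite{Eberle,MS}.

\begin{lemma}
\label{lem:packing}
If $a$ is feasible in some state of a symmetric PFG and $M(x)\le|a|$, then $x$ is feasible in some state.
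\end{lemma}

\begin{proof}[Proof (Lemma)]
Let $a$ be feasible in $(P_1,\dots,P_n)$. We pack the entries of $x$, in non-increasing order, into bins of sizes $a_1,\dots,a_n$. When $x_{[k]}$ is considered, the total free space is $|a|-X_{k-1}\ge n\,x_{[k]}$, so one of the $n$ bins has room for it. Finally, all players packed into bin $l$ are assigned strategy $P_l$.
\end{proof}

Fix a game, and let $\tau$ be the first time with $M(V(\tau))=\OPT$. For $t<\tau$, the lemma gives an $\eta>0$ and a state in which $(1+\eta)V(t)$ is feasible. No resource is saturated by time $t$ in this state. By Proposition~\ref{prop:potential}, there is an SE in which all finishing times exceed $t$. Its throughput is at least $|V(t)|\ge M(V(t))/\gamma$. Since there are finitely many states, letting $t\to\tau$ yields an SE with throughput at least $\OPT/\gamma$.

\medskip\noindent\textit{Lower bound.}
Fix $t$ with $V(t)\neq0$ and an index $k$. We show $\PoS(V)\ge M_k(V(t))/|V(t)|$. We may assume that this ratio exceeds $1$, so that the $k$-th largest entry $y$ of $V(t)$ is positive. Let $\tau\le t$ be the first time at which at least $k$ entries of $V$ are at least $y$, and let $x=V(\tau)$. Then $x_{[k]}=y$. Passing from $V(t)$ to $x$ lowers the denominator of the ratio at least as much as the numerator, so the ratio does not decrease. It thus suffices to prove $\PoS(V)\ge M_k(x)/|x|$.

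Let $0<\varepsilon<y$, and put $a_1=X_k-\varepsilon$ and $a_2=\dots=a_n=y-\varepsilon$. Let $Z$ be the finite set of all $z\in\mathbb{R}^n_+$ such that each $z_l$ is a subset sum of $x_1,\dots,x_n$ and
\[
|z|\le|x|-y\qquad\text{and}\qquad z_l+y\ge a_l\quad\text{for } l=1,\dots,n\enspace.
\]
The game has a resource $r_0$ of capacity $y$, resources $r_l$ of capacity $a_l$, and resources $r_{z,l}$ of capacity $z_l+y+\varepsilon$, for $z\in Z$ and $l=1,\dots,n$. The strategies are
\begin{align*}
P_l&=\{r_l\}\cup\{r_{z,l}\mid z\in Z\}&&\text{for }l=1,\dots,n&&\text{(\emph{short} strategies)},\\
L_z&=\{r_0\}\cup\{r_{z,l}\mid 1\le l\le n\}&&\text{for }z\in Z&&\text{(\emph{long} strategies)}.
\end{align*}
We call a player long if he uses a long strategy. Without long players, no $r_{z,l}$ is ever saturated, because its capacity exceeds $a_l$. The short strategies then behave like parallel links. Placing one player on each of them shows $\OPT\ge M_k(x)-n\varepsilon$.

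A player who obtains about $y$ on $L_z$ leaves only about $z_l$ to the users of $P_l$. The next two lemmas show that every PNE contains such a player.

\begin{lemma}
\label{lem:long}
Every PNE has a long player.
\end{lemma}

\begin{proof}[Proof (Lemma)]
Suppose $S$ is a PNE without long players, and let $H$ consist of $k$ players with the largest entries of $x$. We claim that some $i\in H$ has $b_i<y$. This is clear if a member of $H$ uses $P_l$ with $l\ge2$. Otherwise, all of $H$ uses $r_1$, which is saturated before time $\tau$ since $a_1<X_k$. At that time fewer than $k$ players hold $y$ or more, and the claim follows.

Since $x_i\ge y$, the function $V_i$ reaches $y$ by time $\tau$. Until then, every other player $j$ holds at most $x_j$. Hence $i$ obtains at least $y$ on every strategy whose resources $r$ all satisfy
\begin{equation}
\label{eq:room}
c_r\ \ge\ y+\sum_{j\ne i:\ r\in S_j}x_j\enspace.
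\end{equation}
As $S$ is a PNE, there is no such strategy. Let $z_l$ be the sum of $x_j$ over all $j\ne i$ with $S_j=P_l$. The resources of $P_l$ all have the same users, and $r_l$ has the smallest capacity among them. So $r_l$ violates~\eqref{eq:room}, that is, $a_l<y+z_l$. Moreover, $|z|=|x|-x_i\le|x|-y$. Therefore $z\in Z$. But all resources of $L_z$ satisfy~\eqref{eq:room}, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:full}
In every PNE, some long player has bandwidth at least $y-\varepsilon$.
\end{lemma}

\begin{proof}[Proof (Lemma)]
Suppose this fails in a PNE $S$. Let $\theta$ be the largest finishing time of a long player, and let $A$ be the set of long players who finish at $\theta$. As rates may vanish, a later finishing time need not be a gain, so we have to select the deviating player with care. For $j\in A$, let $\theta_j=\max\{t'\mid V_j(t')=b_j\}$, and choose $i\in A$ with smallest $\theta_i$.

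At most $n-1$ players use short strategies, so some $P_l$ is unused. Resource $r_l$ has capacity at least $y-\varepsilon>b_i$. Every other resource of $P_l$ has capacity greater than $y$ and is used by long players only. The bandwidths of all long players, including $i$, sum to at most $c_{r_0}=y$. Hence no resource of $P_l$ blocks $i$.

Let $i$ move to $P_l$. By Lemma~\ref{lem:block}, the long players outside $A$ keep their bandwidths. At time $\theta_i$, every $j\in A$ holds at most $V_j(\theta_i)\le V_j(\theta_j)=b_j$. By the bounds of the previous paragraph, no resource of $P_l$ is saturated at time $\theta_i$. Thus $i$ finishes after $\theta_i$ and obtains more than $b_i$, a contradiction.
\end{proof}

Now consider any PNE, and let $L_z$ be the strategy of a player as in Lemma~\ref{lem:full}. Because of $r_{z,l}$, the users of $P_l$ obtain at most $z_l+2\varepsilon$ in total. Because of $r_0$, the long players obtain at most $y$ in total. The throughput is therefore at most $|z|+y+2n\varepsilon\le|x|+2n\varepsilon$, and
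\[
\PoS(V)\ \ge\ \frac{M_k(x)-n\varepsilon}{|x|+2n\varepsilon}\enspace.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Choosing the Allocation Rates}

By Theorem~\ref{thm:formula}, designing fixed rates amounts to minimizing $\Gamma$. It turns out that rates varying with time offer no advantage.

\begin{theorem}
\label{thm:geometric}
In symmetric PFGs, every rate profile satisfies $\PoS(V)=\SPoS(V)\ge\rho_n$. Equality holds if and only if, after renaming the players, $V_i(t)=g(t)\,(1-\frac1n)^{i-1}$ for a common function $g$.
\end{theorem}

\begin{proof}
Scale $x\ne0$ such that $M(x)=1$, and let $R_k=1-X_k$. The inequality $M_k(x)\le1$ says that $x_{[k]}\le R_{k-1}/n$, or equivalently
\begin{equation}
\label{eq:recursion}
R_k\ \ge\ \left(1-\tfrac1n\right)R_{k-1}\enspace.
\end{equation}
Hence $|x|=1-R_n\le1-(1-\frac1n)^n$, that is, $\Gamma(x)\ge\rho_n$. Equality holds exactly if~\eqref{eq:recursion} is tight for all $k$, which means $x_{[k]}=\frac1n(1-\frac1n)^{k-1}$.

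By Theorem~\ref{thm:formula}, we get $\PoS(V)\ge\rho_n$, with equality if and only if every non-zero $V(t)$ is a multiple of a permutation of this vector. The entries of this vector are distinct, $V$ is continuous, and the times with $V(t)\ne0$ form an interval. So the permutation does not depend on $t$.
\end{proof}

The function $g$ only changes the clock and has no effect on the allocation. Thus the optimal protocol is weighted max-min fairness with the \emph{geometric weights} $w_i=(1-\frac1n)^{i-1}$.

For these weights, Lemma~\ref{lem:packing} turns any feasible solution $a$ into a state in which all finishing times are at least $|a|/M(w)$. Every sequence of improving moves from this state keeps the throughput at least $|a|/\rho_n$. We do not claim that an equilibrium with throughput $\OPT/\rho_n$ can be found efficiently. For $n=2$ this is NP-hard, because $\rho_2=\frac43$ and approximating $\OPT$ within a factor below $\frac32$ is NP-hard~\cite[Theorem~27]{HHSS}.

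Geometric weights satisfy $w_1/w_n=(1+\frac1{n-1})^{n-1}<\e$. A designer may wish to treat the players more equally than this. Most of the gain survives: a factor of $2$ already allows a PoS of about $1.62$.

\begin{theorem}
\label{thm:kappa}
Fix $\kappa\in[1,\e]$. As $n\to\infty$, the best PoS in symmetric PFGs among weights with $\max_iw_i\le\kappa\min_iw_i$ converges to
\[
1+\frac{1}{\kappa\,(2-\ln\kappa)-1}\enspace.
\]
\end{theorem}

\begin{proof}
Let $w_1\ge\dots\ge w_n$ and $M(w)=1$. Put $u=nw_1\le1$ and $R_k=1-w_1-\dots-w_k$, so that $\Gamma(w)=1/(1-R_n)$. We have $w_k\le\min\{u,R_{k-1}\}/n$, and the map $R\mapsto R-\min\{u,R\}/n$ is increasing. Hence $R_n$ is at least the $n$-th iterate of this map at $1$. The iteration is Euler's method on $[0,1]$ for $R'=-\min\{u,R\}$ with $R(0)=1$. The right-hand side is bounded and $1$-Lipschitz, so the iterate is $f(u)+O(1/n)$ uniformly in $u$, where
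\[
f(u)=\begin{cases}1-u&\text{if }u\le\frac12,\\ u\,\e^{1/u-2}&\text{if }\frac12\le u\le1.\end{cases}
\]
In addition, $M_n(w)\le1$ gives $R_n\ge(n-1)w_n\ge(1-\frac1n)u/\kappa$. The function $f$ is non-increasing, and $f(u^\star)=u^\star/\kappa$ for $u^\star=1/(2-\ln\kappa)$. Thus $R_n\ge u^\star/\kappa-O(1/n)$. This proves the lower bound, as $1/(1-u^\star/\kappa)$ is the claimed limit.

For $\kappa=1$, uniform weights attain the limit. For $\kappa>1$, fix $u\in(\frac12,u^\star)$ and define $w_k=\min\{u,R_{k-1}\}/n$ recursively. These weights are non-increasing and satisfy $M(w)\le1$. As $n\to\infty$, we have $|w|\to1-f(u)$ and $w_1/w_n\to u/f(u)<\kappa$. Letting $u\to u^\star$ gives the upper bound.
\end{proof}

\section{Single-Commodity Networks}

\subsection{Best Equilibria}

The lower bound in Theorem~\ref{thm:formula} forces every user of $r_0$ to intersect all short strategies. In a network, a player could enter a long path just before $r_0$ and leave it soon afterwards, keeping others off it while doing little harm himself. We therefore need a different construction.

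\begin{theorem}
\label{thm:network}
For every vector of $n$ positive weights, there is an acyclic single-commodity network in which every PNE $S$ satisfies
\[
\frac{\OPT}{\SW(S)}\ \ge\ \frac{\e}{\e-1}-O\!\left(n^{-1/4}\right),
\]
where the hidden constant is absolute.
\end{theorem}

\begin{proof}
Let $w_1\ge\dots\ge w_n$ and $|w|=1$, and write $W_k=w_1+\dots+w_k$. We may assume $n\ge16^4$. Set
\[
d=\lfloor n^{1/4}\rfloor,\qquad C=\frac8d,\qquad\mu=\frac4n\enspace.
\]
Then $\mu<C\le\frac12$ and $\lceil n/d\rceil\,\mu\le C$.

The network depends on two parameters $y\in(0,\mu]$ and $D\ge0$, which we choose later. Fix numbers
\[
\left(1-\tfrac1d\right)y\le y_0<y_1<\dots<y_{d-1}<y\enspace,
\]
and let $y_d=\infty$. There are a source $s$, a sink $\bar s$, nodes $p_l,q_l$ for $l=1,\dots,d$, and the following edges (see Figure~\ref{fig:ladder}):
\begin{itemize}
\item the \emph{rungs} $r_l=(p_l,q_l)$ of capacity $C$;
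\item the \emph{connectors} $(s,p_1)$, $(q_d,\bar s)$ and $(q_l,p_{l+1})$ for $l<d$, of capacity $2C$;
\item for each $l\ge2$, a bundle of $n$ parallel \emph{entries} $(s,p_l)$ of capacity $y_{l-2}$ each;
\item for each $l\le d-1$, a bundle of $n$ parallel \emph{exits} $(q_l,\bar s)$ of capacity $y_l$ each;
\item a \emph{direct edge} $(s,\bar s)$ of capacity $D$, which is omitted if $D=0$.
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
 v/.style={draw,circle,fill=black!10,inner sep=1pt,minimum size=6mm},
 lab/.style={fill=white,inner sep=1pt,pos=.55}]
\node[v] (s) at (0,0) {$s$};
\node[v] (t) at (10,0) {$\bar s$};
\foreach \l/\h in {1/1.8,2/0.6,3/-0.6,4/-1.8}{
 \node[v] (p\l) at (3.7,\h) {$p_{\l}$};
 \node[v] (q\l) at (6.3,\h) {$q_{\l}$};
 \draw[->,line width=1.6pt] (p\l) -- (q\l);
}
\draw[->] (s) -- (p1);
\draw[->] (q1) -- (p2);
\draw[->] (q2) -- (p3);
\draw[->] (q3) -- (p4);
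\draw[->] (q4) -- (t);
\draw[->,dashed] (s) -- node[lab] {$y_0$} (p2);
\draw[->,dashed] (s) -- node[lab] {$y_1$} (p3);
\draw[->,dashed] (s) -- node[lab] {$y_2$} (p4);
\draw[->,dashed] (q1) -- node[lab] {$y_1$} (t);
\draw[->,dashed] (q2) -- node[lab] {$y_2$} (t);
\draw[->,dashed] (q3) -- node[lab] {$y_3$} (t);
\end{tikzpicture}
\caption{The network of Theorem~\ref{thm:network} with four rungs (bold). Each dashed arc stands for $n$ parallel edges of the given capacity. The direct edge is not drawn.}
\label{fig:ladder}
\end{figure}

Every path other than the direct edge uses an interval of rungs. The only such path without an entry or exit is the \emph{zigzag} $s,p_1,q_1,\dots,p_d,q_d,\bar s$. A connector carries at most $C$, so it never blocks a player of bandwidth at most $\mu$. For every player $i$, each bundle contains an edge used by no other player, and this edge does not block $i$ if its capacity exceeds $b_i$. We always use these edges when we apply Lemma~\ref{lem:block}.

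If the players are spread evenly over single rungs, with private entries and exits, each of them obtains at least $y_0$. One player may use the direct edge instead. Hence
\begin{equation}
\label{eq:opt}
\OPT\ \ge\ \max\{ny_0,\ D+(n-1)y_0\}\enspace.
\end{equation}

The purpose of the graded capacities $y_l$ is that, in equilibrium, one almost full rung forces nearly all rungs to be almost full shortly afterwards.

\begin{lemma}
\label{lem:ladder}
Let $S$ be a PNE. Suppose that at time $1$ some player has finished, some rung has slack at most $\mu$, and the direct edge, if present, has slack at most $\mu$. Then $\SW(S)\le1+26/d$.
\end{lemma}

\begin{proof}[Proof (Lemma)]
For $t\ge1$, let $j(t)$ be the least $j\in\{0,\dots,d\}$ such that some player $i$ has $t_i\le t$ and $b_i<y_j$. This function is non-increasing. Let $\delta=1/d^2$. Among the $d+2$ times $(1+\delta)^m$ with $0\le m\le d+1$, two consecutive ones, $t$ and $t'=(1+\delta)t$, have the same value $j$. Note that $t\le(1+\delta)^d\le1+2/d$. Fix a player $i$ with $t_i\le t$ and $b_i<y_j$. We claim that at time $t$ every rung $r_l$ with $l\notin\{j,j+1\}$ has slack at most $\mu(1+1/\delta)$.

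First let $l\ge j+2$. Then $b_i<y_j<\mu$, and the entries and exits of $r_l$ have capacity at least $y_j$. By Lemma~\ref{lem:block}, applied to the path whose only rung is $r_l$, this rung blocks $i$. So its slack at time $t$ is at most $\mu$.

Now consider the rungs $r_1,\dots,r_{j-1}$, where $j\ge2$. Some rung $r\in\{r_1,\dots,r_j\}$ has slack at most $\mu$ at time $t$. For $j=d$ this holds by assumption. For $j<d$ it follows from Lemma~\ref{lem:block}, applied to player $i$ and the path through $r_1,\dots,r_j$, whose exit has capacity $y_j>b_i$.

Let $F$ be the set of users of $r$ who have finished by time $t'$. The holdings of the other users of $r$ grow by a factor of $1+\delta$ between $t$ and $t'$, and this growth is at most $\mu$ in total. So they hold at most $\mu/\delta$ at time $t$, and the players in $F$ hold at least $C-\mu-\mu/\delta$ at time $t$. Since $j(t')=j$, every player in $F$ has bandwidth at least $y_{j-1}$. He therefore uses neither an entry of $r_2,\dots,r_j$ nor an exit of $r_1,\dots,r_{j-2}$. As he uses $r$, his path contains all of $r_1,\dots,r_{j-1}$. This proves the claim.

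At time $t$ the players hold at most $t|w|=t$ in total. Every player uses a rung or the direct edge, so the total growth after time $t$ is at most the total slack of these edges. Using $2d^3\mu\le8/d$, we obtain
\[
\SW(S)\ \le\ t+2C+d\mu(1+d^2)+\mu\ \le\ 1+\frac2d+\frac{16}d+2d^3\mu\ \le\ 1+\frac{26}d\enspace.\qedhere
\]
\end{proof}

Call player $i$ a \emph{witness} if $t_i\le1$ and $b_i\le\mu$. A PNE with a witness satisfies the assumptions of Lemma~\ref{lem:ladder}, by Lemma~\ref{lem:block} applied to the zigzag and to the direct edge. Observe that every player with $w_i\ge y$ who uses an entry or an exit is a witness. Call player $i$ \emph{heavy} if $w_i>\mu$. We choose $y$ and $D$ according to two cases.

\begin{description}
\item[Case 1:] The heavy players have total weight at least $C$. We set $y=\mu$ and $D=0$. By~\eqref{eq:opt}, we have $\OPT\ge4(1-\frac1d)>\rho_n$. In a PNE without a witness, all heavy players use the zigzag, so some rung is saturated by time $1$. Thus Lemma~\ref{lem:ladder} applies to every PNE.

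\item[Case 2:] The heavy players have total weight less than $C$. Among the indices with $W_k\ge2C$, let $k$ maximize $M_k(w)$, and let $\gamma=M_k(w)\ge M_n(w)\ge1$. Player $k$ is not heavy. We set $y=w_k$ and $D=W_k-C\ge C$.

As in~\eqref{eq:recursion}, we have $\gamma-W_l\ge(1-\frac1n)(\gamma-W_{l-1})$ whenever $W_l\ge2C$. Iterating from the first such $l$ gives $\gamma-1\ge q(\gamma-2C)$, where $q=(1-\frac1n)^n<\frac12$. Hence $\gamma\ge\rho_n-2C$, and~\eqref{eq:opt} yields
\[
\OPT\ \ge\ \gamma-C-\frac{(n-1)w_k}{d}\ \ge\ \rho_n-\frac{28}d\enspace.
\]
Suppose some PNE has no witness. Then each of the players $1,\dots,k$ uses the zigzag or the direct edge. Since $W_k=C+D$, either those on the zigzag have total weight at least $C$, or those on the direct edge have total weight at least $D$. The players of this group share one path and finish by time $1$. Their total weight is at least $C$, so one of them is not heavy. He is a witness, a contradiction. Again, Lemma~\ref{lem:ladder} applies to every PNE.
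\end{description}

In both cases, every PNE satisfies $\OPT/\SW(S)\ge(\rho_n-28/d)/(1+26/d)$. Since $\rho_n=\frac{\e}{\e-1}-O(1/n)$, the theorem follows.
\end{proof}

\subsection{Worst Strong Equilibria}

For uniform rates, the strong price of anarchy in symmetric games is at most $4-\frac6{n+1}$~\cite[Theorem~15]{HHSS}. The imitation argument used there also gives a constant for geometric weights. No fixed rates, however, keep the worst SE bounded away from a loss of $2$ as $n$ grows.

\begin{theorem}
\label{thm:spoa}
For every rate profile, the strong price of anarchy in acyclic single-commodity networks is at least $2-\frac2{n+1}$. For geometric weights, it is less than $2\e$ in symmetric PFGs.
\end{theorem}

\begin{proof}
For the lower bound we use the gadget from~\cite[Theorem~17]{HHSS}. It has edges $(s,p_l)$, $(p_l,q_l)$ and $(q_l,\bar s)$ for $l\le n$, and $(q_l,p_{l+1})$ for $l<n$, all of capacity $1$. Thus $\OPT\ge n$. We add $n-1$ direct edges of capacity $\frac12$. Let $\tau$ be the first time at which $V_j(\tau)=\frac12$ for some player $j$. Put $j$ on the zigzag and every other player on a direct edge of his own. The throughput of this state is $\frac{n+1}2$, and it remains to show that it is an SE.

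Suppose a coalition has an improving move. It does not contain $j$, who has bandwidth $1$. Its members obtain more than $\frac12$, so they use the gadget and finish after $\tau$. Hence no edge used by a member is saturated at time $\tau$. All other edges of the gadget carry at most $\frac12$ at that time. So $j$ obtains at least $\frac12$. But every member shares an edge $(p_l,q_l)$ with $j$ and therefore obtains at most $\frac12$, a contradiction.

For the upper bound, let $w$ be the geometric weights and $T=\OPT/M(w)=\OPT/(nw_1)$. By Lemma~\ref{lem:packing}, there is a state in which all finishing times are at least $T$. In an SE $S$, the coalition of all players cannot gain by moving to this state, so some player $j$ has $b_j\ge Tw_j$. Let $i\ne j$. By Lemma~\ref{lem:block}, some resource of $S_j$ has slack at most $b_i$ at time $t_i=b_i/w_i$. Hence $b_j\le w_jt_i+b_i$, and
\[
b_i\ \ge\ \frac{w_i}{w_i+w_j}\,b_j\ \ge\ \frac{w_iw_j}{w_i+w_j}\,T\ \ge\ \frac{w_nT}2\enspace.
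\]
Summing over all players gives $\OPT/\SW(S)\le2w_1/w_n<2\e$.
\end{proof}

Two questions remain open. First, Lemma~\ref{lem:ladder} uses that the holdings of all unfinished players grow by a common factor, and we do not know whether rates varying with time can beat $\frac{\e}{\e-1}$ asymptotically in single-commodity networks. Second, our lower bounds adapt the game to the rates, so they do not cover weights that are drawn at random after the game is fixed.

\begin{thebibliography}{10}

\bibitem{BKS}
G.~Baier, E.~K\"ohler, and M.~Skutella.
\newblock The $k$-splittable flow problem.
\newblock {\em Algorithmica}, 42:231--248, 2005.

\bibitem{BG92}
D.~Bertsekas and R.~Gallager.
\newblock {\em Data Networks}.
\newblock Prentice Hall, 2nd edition, 1992.

\bibitem{CRV}
H.-L. Chen, T.~Roughgarden, and G.~Valiant.
\newblock Designing network protocols for good equilibria.
\newblock {\em SIAM J. Comput.}, 39(5):1799--1832, 2010.

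\bibitem{Eberle}
F.~Eberle, R.~Hoeksma, N.~Megow, L.~N\"olke, K.~Schewior, and B.~Simon.
\newblock Speed-robust scheduling: Sand, bricks, and rocks.
\newblock {\em Math. Program.}, 197, 2023.
\newblock Numbering as in arXiv:2011.05181.

\bibitem{FH}
P.~von Falkenhausen and T.~Harks.
\newblock Optimal cost sharing for resource selection games.
\newblock {\em Math. Oper. Res.}, 38(1):184--208, 2013.

\bibitem{HHSS}
T.~Harks, M.~Hoefer, K.~Schewior, and A.~Skopalik.
\newblock Routing games with progressive filling.
\newblock {\em IEEE/ACM Trans. Netw.}, 24(4):2553--2562, 2016.
\newblock All references are to the version arXiv:1308.3161.

\bibitem{HKM}
T.~Harks, M.~Klimm, and R.~H. M\"ohring.
\newblock Strong Nash equilibria in games with the lexicographical improvement property.
\newblock arXiv:0909.0347, 2009.

\bibitem{MS}
J.~Mina\v{r}\'{\i}k and J.~Sgall.
\newblock Speed-robust scheduling revisited.
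\newblock arXiv:2407.11670, 2024.

\bibitem{Yang}
D.~Yang, G.~Xue, X.~Fang, S.~Misra, and J.~Zhang.
\newblock Routing in max-min fair networks: A game theoretic approach.
\newblock In {\em Proc. IEEE ICNP}, 2010.

\end{thebibliography}

\end{document}
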